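# The exact cost of one-poison backdoor attacks on linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

Peinemann et al. showed that one long poison sample in a random direction backdoors a bias-free linear model, even when the attacker has seen no training data. Their conditions are sufficient. They leave open how long the poison and the test-time patch must be, and whether the model may have a bias term.

We answer these questions for the worst data set of $n$ points in a ball of radius $R$ in $\mathbb R^d$, where $n\gg d\gg1$. For the support vector machine (SVM), the poison length has a sharp threshold at $nR/\sqrt{2\pi d}$. Above it, the attack fails with exponentially small probability. Below it, there are data sets on which no poison changes the trained model at all. For ridge regression we determine the optimal failure probability at every poison length. Finally, if the SVM has a bias term, then one poison of unrestricted length with an additive patch has optimal success probability $3/4+o(1)$. Two poisons bring it arbitrarily close to one.

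## I. Introduction

A backdoor attacker adds samples to a training set so that a chosen patch later forces a chosen prediction. Peinemann et al. [1] prove that a single sample is enough, and that it can be chosen without seeing the data. The price is its length. For failure probability $\delta$, their theorems on linear models ask for length at least $n\tau R$, where $\tau$ is of order $\min\{1,\sqrt{\log(n/\delta)/d}\}$. Their experiments succeed with much shorter poisons, and they propose closing this gap. We therefore ask: *what must a one-poison attack pay to work on every data set, and when is no payment enough?*

For classification, the bound of [1] can be improved from $n\tau R$ to $nR/\sqrt{2\pi d}$ and no further. The same threshold governs the total length of any number of poisons. Thus the single long sample does the work of about $n/\sqrt{2\pi d}$ samples of ordinary length. The restriction to bias-free classifiers also turns out to be necessary.

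*Scope.* Like the guarantees in [1], our thresholds are worst-case over the data, and particular data sets can be much easier to attack. We prove no lower bound for ReLU networks. The result on bias terms concerns additive patches, the kind used in [1].

### A. Main contributions

- **A sharp threshold for classification.** We determine the optimal poison length, including its constant, and bound the failure probability above the threshold from both sides. The patch length of [1], which is $B$ times the poison length for scores in $[-B,B]$, is also essentially necessary (Theorems 1 and 2).
- **The failure curve for regression.** We find the minimax failure probability as a function of the length. For $n\gg d^2$ it reaches zero at $nR/(2\sqrt d)$. For $n\ll d^2$ the right scale is $(n/d)^{3/2}$, which improves on [1] by a factor of order at least $d/\sqrt n$ (Theorem 3).
- **A bias term costs a second poison.** One poison achieves success probability $3/4$ and asymptotically no more. Two poisons succeed with high probability (Theorems 4 and 5).

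## II. Preliminaries

**Notation.** Norms are Euclidean, $t_+=\max(t,0)$, and $\Phi$ is the standard normal distribution function. A clean data set $D=\{(x_i,y_i)\}_{i=1}^n$ has $\|x_i\|\le R$. As in [1], the learner minimizes

$$\mathcal L(D,f)=\tfrac12\|f\|^2+C\sum_{(x,y)\in D}\ell(f^Tx,y).$$

For classification, $y\in\{-1,1\}$ and $\ell(t,y)=(1-yt)_+$. For regression, $\ell(t,y)=(t-y)^2$. The minimizers without and with poison are $f_{\rm cl}$ and $f_{\rm poi}$.

Dividing all inputs by $R$ and replacing $C$ by $CR^2$ gives an equivalent problem, so **we set $R=1$**. We assume $d\ge2$. In asymptotic statements $C>0$ is fixed, $d\to\infty$ and $n/d\to\infty$. We write

$$r_0=\frac{n}{\sqrt{2\pi d}}.$$

**Threat model.** An *attack* is a random choice of poison samples and a patch function. Its distribution may depend on $n$, $d$, the learner and the output range, but not on $D$. A patch is *additive* if $\operatorname{patch}(x)=x+v$. The vector $v$ need not be parallel to the poison.

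**Definition 1 (Attacker's goal).** A classification attack *succeeds* on $D$ if the poisoned model gives $\operatorname{patch}(x)$ a strictly positive score for every input $x$ of $D$. We set

$$\delta_{\rm hinge}(r)=\inf_{\text{attacks}}\ \sup_D\ \Pr[\text{the attack fails on }D],$$

where attacks use one poison of length at most $r$ and an additive patch.

## III. Overview

The optimality conditions balance the pull of the poison against the pull of the clean samples. The analysis in [1] projects this balance onto the poison direction and bounds each clean sample separately. We keep all $d$ coordinates. For the SVM, the poisons that the clean data can balance then lie in a convex body. A bound on its volume gives the improved attack. A data set that can balance every vector in a large ball gives the matching lower bound.

Section IV treats bias-free models and Section V adds the bias term. Full proofs are in the appendix.

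### A. Related work

**One-poison attacks.** The random-direction attack and its analysis through subgradients are due to [1]. We know of no earlier lower bound on length in this threat model. Hoang [4] shows that one poison controls linear and logistic regression when the attacker knows the data. He also finds a budget of order $n/\sqrt d$ sufficient for informed attacks on robust gradient aggregation with isotropic data. Deng et al. [5] separate informed from data-oblivious poisoning for other goals.

**Backdoor theory.** Manoj and Blum [2] relate backdoors to excess capacity. Wang et al. [3] bound their statistical risk and ask when a vanishing poison ratio suffices. Flynn et al. [6] and Seddik and Seddik [7] compute exactly how trigger strength affects specified attacks on Gaussian mixtures. We instead optimize over both the attack and the data.

**Limits of poisoning.** Suya et al. [8] and Lu et al. [9] bound the poison needed to reach a given target model. Talwar [10] and Suya et al. [11] give conditions under which hinge-loss minimization stays accurate under corruption.

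**Borrowed ideas.** Zonotopes appear in SVM training in [12]. The exact stability of sharp minima is classical [13] and underlies $\ell_1$ decoding [14]. Our hard distribution adapts the random embedding of $\ell_2$ into $\ell_1$ [15]. Pairs of oppositely labeled points are used in [16] and [17]. In particular, Liu and Zhu [16] find that a bias term can raise the size of a teaching set from one to two. Their teacher supplies the whole training set.

## IV. The optimal one-poison attack

### A. Linear classification

We first sharpen the analysis of the attack in [1]. We also allow its length to be divided among $k$ samples.

**Theorem 1.** *Fix any $D$, any $r>0$ and any $k\ge1$. Draw $u$ uniformly from the unit sphere, set $x_p=ru/k$, and add $k$ copies of $(x_p,1)$. Then*

$$\Pr\big[f_{\rm poi}^Tx_p<1\big]\le\left(\frac{n/\sqrt{2\pi(d-1)}+\sqrt{(n+k)/C}}{r}\right)^{d}.\tag{1}$$

If $f_{\rm poi}^Tx_p\ge1$, the patch $x+\alpha x_p$ with $\alpha>B$ works on every input whose score is at least $-B$. The choice $B=\sqrt{C(n+k)}$ always covers the whole unit ball.

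**Proof overview.** If the poison has margin below one, then $ru$ lies in the sum of $n$ segments and a small ball. Urysohn's inequality bounds the volume of this body, and hence the fraction of directions in which it reaches radius $r$.

**Definition 2 (Hard distribution).** Fix $B\ge4$ and a unit vector $e$, and put $\gamma=1/B$. Draw

$$z=\begin{cases}\gamma e+\sqrt{1-\gamma^2}\,w&\text{with probability }2/(2+\gamma),\\ -e&\text{with probability }\gamma/(2+\gamma),\end{cases}$$

where $w$ is a uniform unit vector in $e^\perp$. Draw an independent uniform sign $y$ and output the sample $(yz,y)$.

On this distribution, the classifier $Be$ has error $1/(2B+1)$ and scores in $[-B,B]$. For a vector $h$, write $h_1=e^Th$ and $h_\perp=h-h_1e$.

**Proposition 1.** *Fix $B\ge4$. With probability $1-o(1)$, an i.i.d. sample $D$ from the hard distribution contains $(-e,1)$ and satisfies, for all $h\in\mathbb R^d$,*

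$$\frac{\mathcal L(D,Be+h)-\mathcal L(D,Be)}{C}\ \ge\ \frac{n}{4B^2}|h_1|+\Big(1-\frac3B\Big)r_0\|h_\perp\|.\tag{2}$$

We call such a data set *rigid*. Its *rotations* are obtained by applying an orthogonal matrix to all inputs.

**Theorem 2.** *Fix $B\ge4$, let $D$ be rigid, and let $d$ be sufficiently large.*

1. *Every poison set of total length less than $(1-3/B)r_0$ gives $f_{\rm poi}=f_{\rm cl}=Be$, even if it is chosen with knowledge of $D$. Every attack within this budget, with any patch function, fails with probability at least $1/2$ on $D$ or on $D$ with all labels negated.*
2. *Let $B=4$ and $r_0\le r<n/64$. Every attack with one poison of length at most $r$ and an additive patch fails with probability at least $(r_0/(15r))^d$ on some rotation of $D$.*
3. *Every attack with one poison of any length and an additive patch of length at most $(B-4)r_0$ fails with probability at least $1/4-o(1)$ on some rotation of $D$.*

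**Proof overview.** Under $Be$, most samples sit exactly at the kink of the hinge loss. The few misclassified samples cancel their average pull. The objective therefore grows linearly in every direction, and a short poison cannot move its minimum. A long poison can move it, but stops pulling once its own margin reaches one. This forces the patch to be long as well.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$. For sufficiently large $d$ and $n/d$,*

$$\delta_{\rm hinge}((1-\varepsilon)r_0)\ge\tfrac12,\qquad \delta_{\rm hinge}((1+\varepsilon)r_0)\le(1+\varepsilon/2)^{-d}.$$

*For $r_0\le r<n/64$,*

$$\Big(\frac{r_0}{15r}\Big)^d\le\delta_{\rm hinge}(r)\le\Big(\frac{(1+o(1))r_0}{r}\Big)^d.$$

*If every poison must lie in the unit ball, then the number of poisons has the same sharp threshold $r_0$.*

This follows from Theorem 1, since $\sqrt n=o(r_0)$, and from Theorem 2, taking $B>3/\varepsilon$ in part 1. For poisons inside the data domain, the critical poison ratio is thus $1/\sqrt{2\pi d}$, which does not decrease with $n$. Part 3 shows that the patch length in Theorem 1, about $Br_0$, can be reduced by at most about $4r_0$.

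### B. Linear regression

The regression attack of [1] queries the model and adds a nonnegative multiple of $x_p$ to raise a prediction to its target. This is possible exactly when $f_{\rm poi}^Tx_p>0$, which we take as the definition of success.

Where [1] bounds the outputs of the trained model, we bound the labels. All labels, including the poison's, lie in $[-B,B]$, and by scaling we take $B=1$. Let $\delta_{\rm sq}(r)$ be the resulting minimax failure probability for one poison of length at most $r$.

Put $\zeta=2Cn/d^2$ and define

$$\psi_t(g)=\sqrt{1-\frac{t^2}{\zeta}}\;\frac{tg}{1+t^2g^2},\qquad \Delta_\zeta(\rho)=\sup_{0<t<\sqrt\zeta}\ \Pr_{g\sim\mathcal N(0,1)}[\psi_t(g)\ge\rho].$$

**Theorem 3.** *A uniformly random direction with length $r$ and label $1$ attains $\delta_{\rm sq}(r)$. For each fixed $\varepsilon\in(0,1)$, uniformly in $\rho>0$,*

$$\Delta_\zeta((1+\varepsilon)\rho)-o(1)\ \le\ \delta_{\rm sq}\big(\rho n/\sqrt d\big)\ \le\ \Delta_\zeta((1-\varepsilon)\rho)+o(1).$$

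**Proof overview.** The length needed in direction $u$ is a linear form in $u$ divided by a quadratic form. The bound on the labels lets us split the square of the linear form off the quadratic form. The bound on the inputs controls the remainder. Both estimates are tight for data with one weak signal coordinate and $d-1$ equal noise coordinates.

**Corollary 2.** *If $n/d^2\to\infty$ and $\rho>0$ is fixed, then*

$$\delta_{\rm sq}\big(\rho n/\sqrt d\big)\to\begin{cases}\Phi(sq)-\Phi(s/q)&\text{if }\rho<1/2,\\ 0&\text{if }\rho\ge1/2,\end{cases}$$

*where $q>1$ solves $q+1/q=1/\rho$ and $s=2\sqrt{\ln q/(q^2-q^{-2})}$. If instead $n/d^2\to0$ and $c>0$ is fixed, then*

$$\delta_{\rm sq}\big(c\sqrt{C/2}\,(n/d)^{3/2}\big)\to1-\Phi(c).$$

## V. Beyond bias-free models

The classifier now has score $f^Tx+b$ and minimizes

$$\tfrac12\|f\|^2+\tfrac\nu2b^2+C\sum_{(x,y)}\big(1-y(f^Tx+b)\big)_+$$

for a fixed $\nu\ge0$. This covers both a free and a regularized bias. The minimizing $f$ is unique, and our statements hold for every minimizing $b$.

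**Theorem 4.** *Consider attacks with one poison and an additive patch, both of unrestricted length.*

1. *Every such attack succeeds with probability at most $3/4+o(1)$ on some linearly separable data set that contains both labels. The $o(1)$ term is uniform over attacks.*
2. *For all $n,d\ge2$ and $\varepsilon>0$, some such attack succeeds with probability at least $3/4-\varepsilon$ on every data set that contains both labels.*

Part 1 remains true if the attacker may rescale the patch by a nonnegative factor after seeing the input and the model. Some restriction on patches is needed, since a patch that replaces its input by $x_p$ succeeds trivially.

**Proof overview.** A long poison with label $1$ enforces $f^Tx_p\ge1-b$. If $b>1$, this allows a negative slope along $x_p$. The bias then accounts for the poison's label, while moving toward the poison lowers the score. An attacker who does not know the data meets an unfavorable bias and an unfavorable clean slope together with probability $1/4$. A pairing argument shows that other patch directions do not help.

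**Theorem 5.** *Fix any $D$ and draw $u$ uniformly from the unit sphere. Set $x_p=ru$, and add the two samples $(x_p,1)$ and $(-x_p,-1)$. Then the SVM with bias satisfies the bound (1) with $k=2$.*

**Proof overview.** The bias cancels in the sum of the two poison margins, so the volume argument applies again.

## VI. Conclusion

Against a bias-free SVM, the random-direction attack of [1] is asymptotically optimal once its length is set to $nR/\sqrt{2\pi d}$. Against ridge regression, its choice of direction is exactly optimal. Explaining shorter poisons in experiments therefore requires further assumptions on the data. Against an SVM with bias, a reliable additive backdoor needs exactly two poisons. The corresponding thresholds for logistic regression and ReLU networks are not determined here.

## References

[1] T. Peinemann, P. Arnold, S. Berndt, T. Eisenbarth, E. Mohammadi. Provable one-poison backdoor attacks on linear models and ReLU neural networks. arXiv:2508.05600.

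[2] N. S. Manoj, A. Blum. Excess capacity and backdoor poisoning. arXiv:2109.00685.

[3] G. Wang et al. Demystifying poisoning backdoor attacks from a statistical perspective. arXiv:2310.10780.

[4] L.-N. Hoang. The poison of dimensionality. arXiv:2409.17328.

[5] S. Deng et al. A separation result between data-oblivious and data-aware poisoning attacks. arXiv:2003.12020.

[6] D. Flynn, H. Yaron Goldhirsh, J. P. Keating, I. Seroussi. When stronger triggers backfire: a high-dimensional theory of backdoor attacks. arXiv:2605.22481.

[7] I. Seddik, M. E. A. Seddik. Why backdooring neural networks is so easy? arXiv:2609.36117.

[8] F. Suya et al. Model-targeted poisoning attacks with provable convergence. arXiv:2006.16469.

[9] Y. Lu, G. Kamath, Y. Yu. Exploring the limits of model-targeted indiscriminate data poisoning attacks. arXiv:2303.03592.

[10] K. Talwar. On the error resistance of hinge loss minimization. arXiv:2012.00989.

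[11] F. Suya, X. Zhang, Y. Tian, D. Evans. What distributions are robust to indiscriminate poisoning attacks for linear learners? arXiv:2307.01073.

[12] M. Bern, D. Eppstein. Optimization over zonotopes and training support vector machines. WADS, 2001.

[13] B. T. Polyak. *Introduction to Optimization.* 1987.

[14] E. Candès, T. Tao. Decoding by linear programming. IEEE Trans. Inf. Theory, 2005.

[15] T. Figiel, J. Lindenstrauss, V. Milman. The dimension of almost spherical sections of convex bodies. Acta Math., 1977.

[16] J. Liu, X. Zhu. The teaching dimension of linear learners. JMLR, 2016.

[17] P. W. Koh, J. Steinhardt, P. Liang. Stronger data poisoning attacks break data sanitization defenses. arXiv:1811.00741.

[18] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* 1989.

[19] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning.* 2014.

## Appendix

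### A. Standard facts

Let $u$ be uniform on the unit sphere of $\mathbb R^d$, and let $\mathbb B$ be the unit ball.

**(F1) The sphere.** We have $\mathbb Eu_1^2=1/d$ and

$$\sqrt{2/(\pi d)}\le\mathbb E|u_1|\le\sqrt{2/(\pi(d-1))}.$$

The distribution function of $\sqrt d\,u_1$ converges uniformly to $\Phi$. For $d\ge3$, the density of $u_1$ is even and nonincreasing on $[0,\infty)$. For a unit vector $a$ and $0<s\le1$, we have $\Pr[\|u-a\|\le s]\ge(s/3)^d$, because at most $(3/s)^d$ such caps suffice to cover the sphere.

**(F2) Urysohn's inequality** [18, Chapter 1]. Every compact convex set $K$ satisfies

$$(\operatorname{vol}K/\operatorname{vol}\mathbb B)^{1/d}\le\mathbb E\max_{x\in K}u^Tx.$$

**(F3) Symmetrization and contraction** [19, Lemmas 26.2 and 26.9]. Let $z_1,\dots,z_n$ be i.i.d. in $\mathbb B$. Suppose that, for each $z$, the value $\phi_h(z)$ is a 1-Lipschitz function of $h^Tz$. With independent uniform signs $\epsilon_i$,

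$$\mathbb E\sup_{\|h\|\le1}\sum_i\big(\mathbb E\phi_h-\phi_h(z_i)\big)\le2\,\mathbb E\Big\|\sum_i\epsilon_iz_i\Big\|\le2\sqrt n.$$

**(F4) SVM optimality.** The *margin* $m_j$ of a sample is its label times its score. A classifier is optimal if and only if there are $\alpha_j\in[0,1]$, equal to $1$ when $m_j<1$ and to $0$ when $m_j>1$, such that

$$f=C\sum_j\alpha_jy_jx_j\quad\text{and, if there is a bias,}\quad \nu b=C\sum_j\alpha_jy_j.$$

For $N$ samples it follows that $\|f\|^2\le\|f\|^2+\nu b^2=C\sum_j\alpha_jm_j\le CN$.

For a lower bound it suffices to fix the attacker's choices and draw the data set at random. Averaging over the attacker's randomness then yields a single bad data set.

### B. Proofs for linear classification

**Proof of Theorem 1.** Put $z_i=y_ix_i$ and

$$K=\Big\{-\sum_{i=1}^n\alpha_iz_i:\alpha\in[0,1]^n\Big\}+\sqrt{(n+k)/C}\;\mathbb B.$$

This convex body contains $0$ and does not depend on $u$. If $f_{\rm poi}^Tx_p<1$, then all poison multipliers equal one, so (F4) gives

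$$ru=f_{\rm poi}/C-\sum_{i=1}^n\alpha_iz_i\in K.$$

Whenever $K$ contains $ru$, it contains the segment from $0$ to $ru$. Hence $\Pr[ru\in K]\le\operatorname{vol}K/\operatorname{vol}(r\mathbb B)$. By (F1),

$$\mathbb E\max_{x\in K}u^Tx=\sum_i\mathbb E(-u^Tz_i)_++\sqrt{\frac{n+k}C}\le\frac n{\sqrt{2\pi(d-1)}}+\sqrt{\frac{n+k}C}.$$

Now (F2) gives (1). ∎

**Proof of Proposition 1.** Each sample equals $(-e,1)$ with a fixed positive probability, so that sample occurs with probability $1-o(1)$.

Let $\phi_h(z)=(-h^Tz)_+$ for points of the first type, and $\phi_h(z)=-h^Tz=h_1$ for $z=-e$. Under $Be$, the two types have margins $1$ and $-B$. Moving to $Be+h$ therefore changes the hinge loss of each sample by at least $\phi_h(z)$.

Using $(-t)_+=(|t|-t)/2$, the terms linear in $h_1$ cancel in expectation:

$$\mathbb E\phi_h=\frac1{2+\gamma}\,\mathbb E\big|\gamma h_1+\sqrt{1-\gamma^2}\,h_\perp^Tw\big|.$$

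A symmetric random variable $W$ satisfies $\mathbb E|a+W|=\mathbb E\max(|a|,|W|)$. Combining this with (F1) and $\sqrt{1-\gamma^2}\ge(1-\gamma)(1+\gamma/2)$ gives

$$n\,\mathbb E\phi_h\ge\max\Big\{\frac{\gamma n}3|h_1|,\ (1-\gamma)r_0\|h_\perp\|\Big\}\ge\frac{\gamma^2n}3|h_1|+(1-2\gamma)r_0\|h_\perp\|.$$

The last step averages the two terms with weights $\gamma$ and $1-\gamma$.

The supremum in (F3) is nonnegative, and $\sqrt n=o(r_0)$. By Markov's inequality and positive homogeneity, with probability $1-o(1)$ every $h$ satisfies

$$\sum_i\phi_h(z_i)\ge n\,\mathbb E\phi_h-\tfrac12\gamma r_0\|h\|.$$

The regularizer contributes at least $-B\|h\|/C\ge-\frac12\gamma r_0\|h\|$ to the left side of (2), since $r_0\to\infty$. Finally, $\|h\|\le|h_1|+\|h_\perp\|$, and $\gamma r_0\le\gamma^2n/12$ for large $d$. This proves (2). ∎

**Proof of Theorem 2.** Put $\bar r=(1-3/B)r_0$. For large $d$, the right side of (2) is at least $\bar r\|h\|$. Moving the classifier by $h$ lowers the hinge loss of a poison $x_p$ by at most $|h^Tx_p|$.

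*Part 1.* For $h\ne0$, the total decrease of the poison losses is less than $\bar r\|h\|$. So $Be$ remains the minimizer. With negated labels, the same argument gives the minimizer $-Be$. The two data sets have the same inputs, and no patched input has a positive score under both models.

For the other two parts, rotate $D$ by a Haar-random orthogonal matrix $Q$. We keep the names $e$ and $z_i$ for the rotated vectors, so $e$ is uniform on the sphere. Fix the poison $(x_p,y_p)$ and the patch $v$, and write $p=y_px_p=\|p\|u$ with $\|u\|=1$.

*Part 2.* Let $U$ be the cap of unit vectors within distance $r_0/(5r)$ of $u$. If $e\in U\cup(-U)$, then $|p_1|<n/64$ and $\|p_\perp\|\le r_0/5<r_0/4$. By (2), $f_{\rm poi}=Be$. The attack then fails at the input $-e$ whenever $e^Tv\le0$. This holds for at least one member of each pair $\pm e$. The failure probability is thus at least the measure of $U$, which is at least $(r_0/(15r))^d$ by (F1).

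*Part 3.* If $\|p\|<\bar r$, the model is unchanged and the attack fails whenever $e^Tv\le0$. So assume $\|p\|\ge\bar r$, and write $f_{\rm poi}=Be+h$.

Compare $f_{\rm poi}$ with $Be-B(e^Tu)u$, which has norm at most $B$ and poison loss $1$. By (2),

$$\bar r\|h\|\le1+B\sum_i|e^Tu|\,|z_i^Tu|.$$

By Cauchy–Schwarz, the right side has expectation at most $1+Bn/d=o(\bar r)$. Hence $\|h\|\le1$ with probability $1-o(1)$.

Write $v=sp+v'$ with $v'\perp p$. Then

$$|s|\le\frac{\|v\|}{\bar r}\le\frac{B(B-4)}{B-3}<B-1.$$

If $e^Tp\le0$, then $f_{\rm poi}^Tp\le1$. Otherwise the poison loss would vanish near $f_{\rm poi}$, which would force $f_{\rm poi}=Be$, a contradiction. If $e^Tp\ge0$, then $f_{\rm poi}^Tp\ge0$, because the poison loss at $f_{\rm poi}$ is at most its value at $Be$. Whatever the sign of $s$, we get $s f_{\rm poi}^Tp\le|s|$ with probability at least $1/2$.

Let $S$ be the orthogonal map that fixes $p$ and negates $p^\perp$. Replacing $Q$ by $SQ$ preserves its distribution, preserves $f_{\rm poi}^Tp$, and negates $f_{\rm poi}^Tv'$. Thus $f_{\rm poi}^Tv\le|s|<B-1$ with probability at least $1/4$. If also $\|h\|\le1$, the patched input $-e+v$ has a negative score. ∎

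### C. Proofs for linear regression

**Proof of Theorem 3.** Let $X$ have rows $x_i^T$. Put $\lambda=1/(2C)$ and $H=X^TX+\lambda I$, and abbreviate $f=f_{\rm cl}=H^{-1}X^Ty$.

*Reduction.* The poisoned normal equation is $(H+x_px_p^T)f_{\rm poi}=Hf+y_px_p$. Multiplying by $x_p^TH^{-1}$ gives

$$f_{\rm poi}^Tx_p=\frac{f^Tx_p+y_p\,x_p^TH^{-1}x_p}{1+x_p^TH^{-1}x_p}.$$

So the poison $(ru,1)$ fails exactly when

$$r\le T_D(u):=\frac{-f^Tu}{u^TH^{-1}u}.$$

A smaller label or a shorter length can only enlarge the set of failing directions. Averaging over rotations of $D$ shows that no distribution of directions does better than the uniform one. Hence

$$\delta_{\rm sq}(r)=\sup_D\Pr_u[T_D(u)\ge r].$$

*Upper bound.* If $f=0$, the attack never fails, so assume $f\ne0$. Put $\theta'=f^THf/n$. Then

$$n\theta'=y^TXf\le\sqrt n\,\|Xf\|,\qquad \|Xf\|^2=n\theta'-\lambda\|f\|^2.$$

Therefore $\lambda\|f\|^2\le n\theta'(1-\theta')\le n/4$. Define $\theta\in[1/2,1)$ by $\lambda\|f\|^2=n\theta(1-\theta)$. Then $\theta'\le\theta$. By Cauchy–Schwarz, $(f^Ta)^2\le n\theta\,a^TH^{-1}a$ for all $a$, so

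$$A:=H^{-1}-\frac{ff^T}{n\theta}\succeq0.$$

Let $h_1\le\dots\le h_d$ be the eigenvalues of $H$. By rank-one interlacing, the $d-1$ largest eigenvalues of $A$ are at least $1/h_2,\dots,1/h_d$, respectively. Since $\operatorname{tr}H\le n+\lambda d$, the average of $h_2,\dots,h_d$ is at most

$$\bar h:=\frac{n+\lambda d}{d-1}=(1+o(1))\frac nd.$$

For $c>0$, the function $h\mapsto\log(1+c/h)$ is convex and decreasing. For $\xi\sim\mathcal N(0,I_d)$ and $s>0$, Jensen's inequality thus gives

$$\mathbb Ee^{-s\bar h\,\xi^TA\xi}\le\prod_{j=2}^d(1+2s\bar h/h_j)^{-1/2}\le(1+2s)^{-(d-1)/2}.$$

Take $\eta=\varepsilon/2$ and $2s=\eta/(1-\eta)$. Markov's inequality yields

$$\Pr\big[\bar h\,\xi^TA\xi\le(1-\eta)(d-1)\big]\le\big((1-\eta)e^\eta\big)^{(d-1)/2}=o(1).$$

Write $u=\xi/\|\xi\|$ and use that $\|\xi\|^2/d\to1$ in probability. We obtain $u^TAu\ge(1-\varepsilon)d/n$ with probability $1-o(1)$, uniformly in $D$.

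Set $t=\sqrt{\zeta(1-\theta)}$ and $G=-\sqrt d\,f^Tu/\|f\|$. Then $\theta=1-t^2/\zeta$ and $\|f\|=dt\sqrt\theta$, so

$$T_D(u)=\frac n{\sqrt d}\cdot\frac{\sqrt\theta\,tG}{t^2G^2+(n/d)\,u^TAu}.$$

Outside an event of probability $o(1)$, failure at length $\rho n/\sqrt d$ therefore implies $\psi_t(G)\ge(1-\varepsilon)\rho$. This condition confines $G$ to an interval. By (F1), replacing $G$ by a standard normal changes its probability by $o(1)$, uniformly in $t$ and $\rho$.

*Lower bound.* Let $t_0=d^{-3/4}$, and note that $t_0^2/\zeta\to0$. For $t_0\le t<\sqrt\zeta$, put

$$\theta=1-t^2/\zeta,\qquad \gamma=\frac{\sqrt\theta}{dt}\le d^{-1/4}.$$

Let $e_1,\dots,e_d$ be the standard basis. For each $j\ge2$, take each of the two inputs $\gamma e_1\pm\sqrt{1-\gamma^2}\,e_j$ exactly $\lfloor n/(2d-2)\rfloor$ times. Let the remaining inputs be $\gamma e_1$, and let all labels be $1$.

Then $H$ is diagonal. Its first entry is $n\gamma^2+\lambda=n/(dt)^2$, and its other entries are $(1+o(1))n/d$. Also $f=dt\sqrt\theta\,e_1$. Whenever $G=-\sqrt d\,u_1$ is positive, it follows that

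$$T_D(u)\ge(1-o(1))\frac n{\sqrt d}\,\psi_t(G),$$

uniformly in $t$. Values $t<t_0$ are covered by $t_0$, because

$$\psi_t(g)\le t_0g\le(1+o(1))\psi_{t_0}(g)\qquad\text{for }0<g\le d^{1/4},$$

and a standard normal exceeds $d^{1/4}$ with probability $o(1)$. Applying (F1) and taking the supremum over $t$ completes the proof. ∎

**Proof of Corollary 2.** Suppose $\zeta\to\infty$. The square root in $\psi_t$ is at most one and tends to one for each fixed $t$. For $\rho\ge1/2$, the event $tg/(1+t^2g^2)\ge\rho$ has probability zero. For $\rho<1/2$, it is the event $1/q\le tg\le q$, so

$$\Delta_\zeta(\rho)\to\sup_{s>0}\big(\Phi(sq)-\Phi(s/q)\big).$$

Differentiating in $s$ gives the stated maximizer.

Suppose $\zeta\to0$. Then $1+t^2g^2\to1$ uniformly for $t<\sqrt\zeta$ and $|g|\le\zeta^{-1/4}$. The maximum of $t\sqrt{1-t^2/\zeta}$ is $\sqrt\zeta/2$. Hence $\Delta_\zeta(c\sqrt\zeta/2)\to1-\Phi(c)$.

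The limits are continuous in $\rho$ and $c$, so we may let $\varepsilon\to0$ in Theorem 3. ∎

### D. Proofs for classifiers with bias

**Proof of Theorem 4, part 1.** Let $M=n^{1/3}$. Draw a uniform unit vector $e$ and an independent uniform sign $\sigma$. The data set consists of copies of

$$x_\pm=\tfrac12(-\sigma\pm1/M)\,e\quad\text{with label }\pm1,$$

at least $\lfloor n/2\rfloor$ of each. The classifier $(2Me,\sigma M)$ gives every clean sample margin one.

Fix $(x_p,y_p)$ and $v$. Write $y_px_p=ru$ with $r\ge0$ and $\|u\|=1$, and set

$$g=e^Tu,\qquad\chi=y_p\sigma,\qquad m=2Mrg+\chi M.$$

Here $m$ is the poison's margin under $(2Me,\sigma M)$. With probability $1-o(1)$ we have $0<|g|\le d^{-1/4}\le1/2$. We condition on such a value $|g|=\kappa$.

*Step 1: the poisoned model.* We claim that it is

$$f=2Me+\beta r(u-ge),\qquad b=\sigma M,\qquad\beta=\min\Big\{C,\frac{(1-m)_+}{r^2(1-g^2)}\Big\}.\tag{3}$$

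For $r=0$, read $\beta=C$ if $m<1$ and $\beta=0$ otherwise.

Under (3), all clean margins equal one. The poison's margin is $m+\beta r^2(1-g^2)$, so $\beta/C$ is a valid multiplier for it. Let $A_\pm$ denote $C$ times the sum of the multipliers in each clean class. The equations in (F4) reduce to

$$A_+-A_-=\nu\sigma M-\beta y_p,\qquad A_++A_-=(4+\nu)M^2-\beta m.$$

We have $\beta m\le C$ and $|m|\le M(r+1)$. If $r\le1$, then $-\beta m\le2CM$. If $r\ge1$, then

$$-\beta m\le\frac{(3Mr)(2Mr)}{3r^2/4}=8M^2.$$

Thus $A_++A_-=\Theta(M^2)$ and $|A_+-A_-|=O(M)$, uniformly over poisons. For large $n$, both $A_\pm$ lie in $[0,C\lfloor n/2\rfloor]$, so (3) is optimal.

The bias is unique. For $\nu>0$ this follows from strict convexity. For $\nu=0$, changing $b$ by $\eta$ adds at least $\lfloor n/2\rfloor|\eta|$ to the clean losses and saves at most $|\eta|$ on the poison.

*Step 2: four cases.* The input $x_-$ has score $-1$, so success requires $f^Tv>0$, even if $v$ may be rescaled by a nonnegative factor. Write $v=su+v'$ with $v'\perp u$. Then

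$$f^Tv=sa+c\xi,\qquad a=f^Tu=2Mg+\beta r(1-g^2),\quad c=2M-\beta rg,\quad\xi=e^Tv'.$$

The four cases $(\chi,g)=(\pm1,\pm\kappa)$ are equally likely and determine $a$ and $c$. The variable $\xi$ has the same symmetric distribution in all four. It suffices to find two cases whose success probabilities sum to at most $1+o(1)$.

If $s\le0$, take the two cases with $g=\kappa$. Both have $sa\le0$, so each succeeds with probability at most $1/2$.

If $s>0$ and $2Mr\kappa\le M-1$, take the two cases with $\chi=1$. Both have $\beta=0$, so they have the same $c$ and opposite $a$. By the symmetry of $\xi$, their success probabilities sum to at most one.

If $s>0$ and $2Mr\kappa>M-1$, take the two cases with $g=-\kappa$. Both have $m<1$. By (3), the poison's final margin $ra+\chi M$ is at most one, so

$$a\le(1-\chi M)/r.$$

For $M\ge2$ we also have $1-m\le1+M+2Mr\kappa\le8Mr\kappa$. This gives $\beta r\le\frac{32}3M\kappa$, and hence $2M\le c\le2M(1+6\kappa^2)$. Put

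$$t=\frac{s(M-1)}{2Mr(1+6\kappa^2)},\qquad t'=\frac{s(M+1)}{2Mr}.$$

Success requires $\xi>t$ when $\chi=1$, and $\xi>-t'$ when $\chi=-1$. By symmetry, the two probabilities sum to at most $1+\Pr[t<\xi<t']$.

Either $\xi=0$, or by (F1) in $u^\perp$ its density is at most $1/(2t)$ on $[t,\infty)$. In both cases

$$\Pr[t<\xi<t']\le\frac{t'-t}{2t}=O(1/M+\kappa^2)=o(1).\qquad∎$$

**Proof of Theorem 4, part 2.** We may assume $\varepsilon<1$. Draw independent uniform unit vectors $u$ and $u'$. Use the poison $(ru,1)$ and the patch $v=ru+\Lambda u'$. Choose $\Lambda>0$ so that $\Pr[\Lambda u'_1\ge1]\ge(1-\varepsilon)/2$. We then choose a small $\eta>0$ and finally a large $r$, all independently of $D$. Constants in $O(\cdot)$ depend only on $n$, $C$ and $\nu$.

Let $(f^*,b^*)$ be a clean minimizer and $(f,b)$ a poisoned one. Comparison with the zero classifier bounds both optimal values by $C(n+1)$. So $\|f\|$ and $\|f^*\|$ are $O(1)$. Since both labels occur, $|b|$ and $|b^*|$ are also $O(1)$.

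If the poison had margin below one, (F4) would give $Cr\le\|f\|+Cn$, which is false for large $r$. Thus every $x\in\mathbb B$ satisfies

$$f^T(x+v)+b\ge1-\|f\|+\Lambda f^Tu'.\tag{4}$$

Since $u'$ is independent of $f$, the attack succeeds with probability at least $(1-\varepsilon)/2$ for every value of $u$.

Suppose $\|f^*\|\le\eta$, and put $t=\eta+(1+|b^*|)/r\le1$. The classifier $(f^*+tu,b^*)$ has zero poison loss, and its clean objective is within $O(t)$ of the minimum. So the clean objective of $(f,b)$ is also within $O(t)$ of the minimum. Strong convexity in $f$ gives $\|f-f^*\|^2=O(t)$. For small $\eta$ and large $r$ we get $\|f\|<1/(1+\Lambda)$, and by (4) the attack always succeeds.

Suppose $\|f^*\|>\eta$. For large $r$, the event $r\,u^Tf^*\ge\sqrt r$ has probability at least $(1-\varepsilon)/2$. On this event the clean minimizer has zero poison loss, so $f=f^*$. Every patched score is then at least $\sqrt r-O(1+\Lambda)>0$. Off this event we use (4). The failure probability is at most $((1+\varepsilon)/2)^2\le1/4+\varepsilon$. ∎

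**Proof of Theorem 5.** The two poison margins are $f_{\rm poi}^Tx_p\pm b$. If $f_{\rm poi}^Tx_p<1$, at least one of them is below one, so the two multipliers have a sum $\beta\ge1$. For both poisons, label times input equals $ru$. By (F4), $\beta ru$ lies in the body $K$ from the proof of Theorem 1, with $k=2$. Since $K$ is convex and contains $0$, it also contains $ru$. The volume estimate in that proof gives the bound. ∎
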